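# The Right to Brake: Asymptotically Optimal Headway for a Lane of Autonomous Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quasi-simultaneous game of Cai, Phan-Minh, Chung and Murray, vehicles take turns from front to back, and each is entitled to brake at any time. We ask how much road this entitlement costs when it is used. Consider $N$ identical agents on one lane behind a leader cruising at speed $V$, with real accelerations in $[-b,a]$ and no speed limit. In each time-step, independently, an agent brakes with probability $p<a/(a+b)$ and misses its predecessor's turn with probability $\varepsilon$. We prove that, for fixed $a,b,p$ and large $V$, the least mean time headway over all collision-free protocols is
$$\frac{p(a+b)}{a-p(a+b)}+\frac{\varepsilon(a+b)}{a+\varepsilon b}+O\big(N^{-1/2}+V^{-1/3}\big)$$
time-steps, and we give a protocol that attains it. On the integer grid, by contrast, any fixed positive rate of braking or missed turns forces a headway of at least $1/b-o(1)$ when $N=o(V)$.

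## I. Introduction

A rule that keeps vehicles safe also takes up road. The framework of [1] obtains safety from two ingredients. Every agent may execute a backup plan, maximal braking, whenever it wishes. Also, agents decide in order within each time-step, so that a follower knows its predecessor's move before making its own. If nobody brakes and no turn is missed, this order allows agents to travel bumper to bumper at any speed. We ask what spacing is needed when agents do use their backup plans, and when turns are sometimes missed.

Safe-distance rules such as those of Gipps [2] and Responsibility-Sensitive Safety [3] give the gap required by a fixed response time. Recent platoon controllers guarantee collision avoidance under worst-case braking or input constraints [4], [5], and the trade-off between safety and throughput is explored by simulation in [6]. For lossy links, [7] relates the reception probability to the headway at which a family of linear controllers is string stable. These works concern particular controllers or worst-case gaps. To our knowledge, the least mean gap over all safe protocols under our two disturbances has not been determined.

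Random braking is a defining ingredient of the Nagel–Schreckenberg model [8]. Exact flows are known under several update orders when the maximum speed is one [9], in which case vehicles have no inertia. Our agents need many time-steps to stop and to regain speed. We show that their *stopping points* nevertheless behave like particles without inertia.

This leads to a last-passage problem that combines two models solved by Seppäläinen [10], [11]. We analyze it with established tools: product stationary laws for queues in series [12], comparison with a stationary system as in [13], and exponential tilting in the spirit of [14], [15]. The new work lies in transferring its value to agents with inertia, for all protocols and uniformly in the number of agents.

The contributions are: 1) a lower bound on the headway of every safe protocol under independent disturbances, 2) a safe protocol that matches it for long, fast lines of agents with real accelerations and no speed limit, 3) a proof that this protocol keeps its guarantee when missed turns come in Markovian bursts, and 4) a further lower bound caused by the integer grid of [1].

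## II. Quasi-Simultaneous Game on One Lane

### A. Agent Attributes

Agents $0,1,\dots,N$ are numbered from front to back. Agent $i$ has position $x_i(t)$ and speed $v_i(t)\ge0$. Vehicle lengths are subtracted from the coordinates, so $x_{i-1}-x_i$ is the free gap. As in [1], speed is updated before position:
$$(v_i(t)-b)_+\le v_i(t+1)\le v_i(t)+a,\qquad x_i(t+1)=x_i(t)+v_i(t+1).\tag{1}$$
Here $a,b>0$. Positions and speeds are real, except in Section V-C.

A *collision* occurs if $x_i(t)>x_{i-1}(t)$. We thus count actual overlap rather than the conservative swept cells of [1]. An agent may use road that its predecessor vacates in the same step.

### B. Backup Plans and Missed Turns

Two indicators describe the disturbances of agent $i$ at step $t$.

- If $\beta_i(t)=1$, the agent takes its backup action $v_i(t+1)=(v_i(t)-b)_+$, whatever the protocol prescribes.
- If $\xi_i(t)=1$, the agent misses the turn of agent $i-1$. It learns that move only at the end of the step.

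The case $\xi\equiv0$ is the quasi-simultaneous game, and $\xi\equiv1$ is the synchronous game. The leader starts at speed $V$ and holds its speed whenever $\beta_0(t)=0$.

**Definition II.1 (Safe Protocol).** A *protocol* specifies a deterministic initial state and the moves of agents $1,\dots,N$. The move of agent $i$ at step $t$ may depend on an independent random seed, on all indicators of earlier steps, and on the step-$t$ indicators of agents $0,\dots,i$. The one exception is that $\beta_{i-1}(t)$ is hidden when $\xi_i(t)=1$. The protocol is *safe* if no collision occurs for any values of the seed and the indicators.

Safety is a worst-case requirement, while performance is measured on average. For the latter, the leader never brakes, and the followers' indicators are independent with
$$\Pr(\beta_i(t)=1)=p_i,\qquad \Pr(\xi_i(t)=1)=\varepsilon_i.$$

**Definition II.2 (Headway).** Let $D(t)=x_0(t)-x_N(t)$. The *headway* of a protocol is
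$$H=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\frac{\mathbb E D(t)}{NV}.$$

## III. Stopping Points and Paths

### A. Stopping Points

The braking distance from speed $u$ is $w(u)=\sum_{j\ge1}(u-jb)_+$. This function is convex, has right derivative $\lfloor u/b\rfloor$, and satisfies $w(u+b)=u+w(u)$. The *stopping point* of agent $i$ is $P_i=x_i+w(v_i)$, so
$$P_i(t+1)=x_i(t)+w\big(v_i(t+1)+b\big).\tag{2}$$
The backup action leaves $P_i$ unchanged, and (2) is continuous and strictly increasing in $v_i(t+1)$. Choosing an acceleration of at most $\alpha$ is therefore the same as advancing $P_i$ by an amount in $[0,c_\alpha(v_i(t))]$, where $c_\alpha(u)=w(u+\alpha+b)-w(u)$. The function $c_\alpha$ is nondecreasing, and
$$(1+\alpha/b)(u-b)\le c_\alpha(u)\le(1+\alpha/b)(u+\alpha+b).\tag{3}$$
Put $\kappa=b/(a+b)$. At speeds near $V$, full throttle advances the stopping point by about $V/\kappa$.

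From an ordered initial state, safety is equivalent to
$$P_i(t+1)\le P_{i-1}\big(t+1-\xi_i(t)\big),\tag{4}$$
as shown in Lemma A.2.

### B. Paths

A *block* is a set of $r$ consecutive followers. Within a block we number them $1,\dots,r$, and write $0$ for the agent they follow. We extend the independent indicators to all $t\in\mathbb Z$.

**Definition III.1 (Path and Score).** A *path* runs backward in time and ends on first reaching index $0$. From $(i,s)$ with $i\ge1$ it may take the following steps.

| Step | Leads to | Allowed when | Score |
|---|---|---|---|
| horizontal | $(i-1,s)$ | always | $0$ |
| diagonal | $(i-1,s-1)$ | $\xi_i(s-1)=1$ | $1$ |
| braking | $(i,s-1)$ | $\beta_i(s-1)=1$ | $1$ |
| throttle | $(i,s-1)$ | $\beta_i(s-1)=0$ | $-a/b$ |

A path of duration $n$ with $q$ throttle steps has score $\sigma=n-q/\kappa$. Let $Z(t)\ge0$ be the largest score of a path from $(r,t)$.

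The score records how much delay is passed down the block, less what full throttle can recover. We will show that $Z$ is close to $\mu=\sum_{i=1}^r h(p_i,\varepsilon_i)$, where
$$h(p,\varepsilon)=\frac{p(a+b)}{a-p(a+b)}+\frac{\varepsilon(a+b)}{a+\varepsilon b}.\tag{5}$$

## IV. The Agent Protocol

### A. Best Straight Action

Unless it takes its backup action, each agent makes the fastest move allowed by (4):
$$P_i(t+1)=\min\big\{P_i(t)+c_a(v_i(t)),\ P_{i-1}(t+1-\xi_i(t))\big\}.\tag{6}$$
This is the analogue of the best straight action in [1]. For $N\le\lceil V^{2/3}\rceil$ it is the whole protocol.

### B. Pacers

For longer lines, put
$$m=\lceil V^{2/3}\rceil,\qquad \eta=V^{-1/3},\qquad U=(1+\eta)V.$$
Split the followers into $J=\lceil N/m\rceil$ blocks, all but possibly the last of size $m$. Let $\mu_j$ be the value of $\mu$ for block $j$. Set $S_j=V\mu_j+C_2\eta mV$, where the constant $C_2$ is chosen in Lemma D.2.

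Pacer $0$ is the leader, with stopping point $R_0=P_0$. For $1\le j<J$, pacer $j$ is a virtual agent between agents $jm$ and $jm+1$. It obeys (1) and has no disturbances. Its stopping point $R_j$ and speed $u_j$ evolve by
$$R_j(t+1)=\min\big\{R_j(t)+\min\{U,c_\eta(u_j(t))\},\ \ R_{j-1}(t)-S_j,\ \ P_{jm}(t)\big\}.\tag{7}$$
The first term keeps its acceleration gentle. The second copies the previous pacer with a shift, as in Newell's car-following rule [16]. The third keeps it behind the real agent ahead.

Agent $jm+1$ stores pacer $j$ and applies (6) with $R_j$ in place of $P_{jm}$. No agent reads a state stored more than $m$ places ahead.

Initially all speeds equal $V$. The agents of block $j$ have the position of pacer $j-1$, and pacer $j$ is $S_j+V$ behind them.

## V. Formal Guarantees

Sections V-A and V-B use the model of Section II, with $p_i\le\bar p<a/(a+b)$ and arbitrary $\varepsilon_i\in[0,1]$. Constants $C,c>0$ depend only on $a,b,\bar p$, and $V$ exceeds such a constant. Write
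$$\bar h=\frac1N\sum_{i=1}^N h(p_i,\varepsilon_i).$$

The threshold $a/(a+b)$ cannot be raised. Above it, an agent's speed is dominated by a reflected random walk with negative drift, so $H=\infty$ for large $V$.

### A. Lower Bound

**Theorem V.1 (Headway of Any Safe Protocol).** For every $N\ge1$, every safe protocol satisfies
$$H\ge\bar h-C\big(N^{-1/2}+V^{-1/3}\big).$$

*Proof sketch.* Summing (4) along a path bounds the length of the line from below. The bound involves the speeds at the throttle steps, which a protocol could try to make large. We build the path from short pieces, so that its location is independent of the speeds shortly before. Inertia then prevents the protocol from exploiting it. Appendix C gives the full proof.

### B. Safety and Headway Guarantee

**Theorem V.2 (Asymptotic Optimality).** For every $N\ge1$, the protocol of Section IV is safe and satisfies
$$H\le\bar h+C\big(N^{-1/2}+V^{-1/3}\big).$$

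*Proof sketch.* Tracing the active terms of (6) backward produces a path. Behind a gently accelerating pacer, this shows that the stopping points of a block span at most about $VZ$. A block therefore exceeds its allowance $S_j$ very rarely, and the pacers absorb the resulting delays. Appendix E gives the full proof.

**Corollary V.3 (Bursts).** Theorem V.2 remains true if missed turns are dependent in time, provided that the processes $\xi_i$ are independent of each other and of $\beta$, and
$$\Pr\big(\xi_i(s)=0\text{ for all }s\in I\big)\ge(1-\varepsilon_i)^{|I|}$$
for every finite set $I$.

This covers stationary two-state Markov chains with mean $\varepsilon_i$ and nonnegative correlation. Among such channels, independent losses are asymptotically the worst.

### C. The Integer Grid

Theorem V.1 also applies under a speed limit or on a grid, since these only restrict the protocol. The grid adds an obstruction of its own.

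**Theorem V.4 (Integer Dynamics).** Suppose that $a,b,V$ and all positions and speeds are integers. Let the disturbances be independent, with $p_i+\varepsilon_i-p_i\varepsilon_i\ge\delta>0$ for all $i$. Then every safe protocol satisfies
$$H\ge\frac1b-C\Big(\frac{N}{\delta V}\Big)^{1/4},$$
where $C$ depends only on $a,b$.

*Proof sketch.* To close a gap, a follower must be faster than its predecessor by at least one unit. This is safe only if the gap is already about $V/b$. Smaller gaps can only grow unless the line slows down, which is too costly when $N\ll\delta V$. Appendix F gives the full proof.

Without disturbances the grid allows $H=0$. For $b=1$, the value simulated in [1], and $N\ll\delta V$, rare disturbances already cost asymptotically as much as giving up the turn order altogether.

## VI. Numerical Examples

The table evaluates (5) for $b=3a$. The entries are limiting values rather than simulation results.

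| $p$ | 0 | 0.01 | 0.125 | 0 | 0.01 | 0 |
|---|---|---|---|---|---|---|
| $\varepsilon$ | 0 | 0 | 0 | 0.1 | 0.1 | 1 |
| $h$ | 0 | 0.042 | 1 | 0.308 | 0.349 | 1 |

Counting lost time-steps would suggest a headway of $p+\varepsilon$. For rare disturbances the true limit is about $(1+b/a)(p+\varepsilon)$, so stronger brakes increase it and stronger engines reduce it.

The placement of missed turns also matters. With $p=0$, if every tenth agent misses all turns and the others miss none, then $\bar h$ tends to $0.1$. The same number of misses spread independently costs about three times as much.

## VII. Conclusion and Future Work

For long, fast lines of identical agents with real accelerations, the costs of braking and of missed turns add, and are given by (5). The constants in the error term have not been computed, so the theorems do not give numerical guarantees at road speeds.

The upper bound assumes that there is no speed limit and that the full range of accelerations is acceptable in ordinary driving. Comfort constraints, mixed vehicle types and lane changes remain to be treated. We also do not know whether (6) alone stays asymptotically optimal for arbitrarily long lines.

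## References

[1] K. X. Cai, T. Phan-Minh, S.-J. Chung, R. M. Murray. Rules of the road: Safety and liveness guarantees for autonomous vehicles. arXiv:2011.14148.

[2] P. G. Gipps. A behavioural car-following model for computer simulation. *Transp. Res. B* 15, 1981.

[3] S. Shalev-Shwartz, S. Shammah, A. Shashua. On a formal model of safe and scalable self-driving cars. arXiv:1708.06374.

[4] G. Barkai, J. Kreiss, V. S. Varma, I.-C. Morarescu. Transient-safe platooning via dynamic headway. arXiv:2606.16374.

[5] P. S. Trakas, C. P. Bechlioulis, T. Berger. Safe platooning under input constraints with link-wise velocity string stability. arXiv:2610.39964.

[6] S. W. Smith et al. Balancing safety and traffic throughput in cooperative vehicle platooning. arXiv:1904.08557.

[7] V. Vegamoor, S. Rathinam, S. Darbha. String stability of connected vehicle platoons under lossy V2V communication. *IEEE Trans. Intell. Transp. Syst.* 23, 2022.

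[8] K. Nagel, M. Schreckenberg. A cellular automaton model for freeway traffic. *J. Phys. I France* 2, 1992.

[9] N. Rajewsky, L. Santen, A. Schadschneider, M. Schreckenberg. The asymmetric exclusion process: Comparison of update procedures. *J. Stat. Phys.* 92, 1998.

[10] T. Seppäläinen. Increasing sequences of independent points on the planar lattice. *Ann. Appl. Probab.* 7, 1997.

[11] T. Seppäläinen. Exact limiting shape for a simplified model of first-passage percolation on the plane. *Ann. Probab.* 26, 1998.

[12] J. Hsu, P. J. Burke. Behavior of tandem buffers with geometric input and Markovian output. *IEEE Trans. Commun.* 24, 1976.

[13] A.-L. Basdevant, N. Enriquez, L. Gerin, J.-B. Gouéré. Discrete Hammersley's lines with sources and sinks. *ALEA* 13, 2016.

[14] E. M. Rains. A mean identity for longest increasing subsequence problems. Preprint, 2000.

[15] E. Emrah, C. Janjigian, T. Seppäläinen. Right-tail moderate deviations in the exponential last-passage percolation. Preprint, 2020.

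[16] G. F. Newell. A simplified car-following theory: A lower order model. *Transp. Res. B* 36, 2002.

## Appendix

### A. Safety Lemmas

**Lemma A.1.** Let two trajectories obey (1), with $x(t)\le x'(t)$.

(i) If $P(t+1)\le P'(t+1)$, then $x(t+1)\le x'(t+1)$.

(ii) If $P(t+1)=P'(t+1)$, then $v(t+1)\ge v'(t+1)$.

*Proof.* Part (i) follows from (1) if $v(t+1)\le v'(t+1)$. Otherwise it follows from $x=P-w(v)$ and the monotonicity of $w$. Part (ii) follows from (2). ∎

**Lemma A.2.** A protocol is safe if and only if $x_i(0)\le x_{i-1}(0)$, $P_i(0)\le P_{i-1}(0)$, and (4) holds in every realization.

*Proof.* Stopping points never decrease, so (4) keeps them ordered. Sufficiency then follows from Lemma A.1(i).

For necessity, if all agents brake from time $t$ on, they end at their stopping points. Hence $P_i(t)\le P_{i-1}(t)$ in every realization. If $\xi_i(t)=1$, changing $\beta_{i-1}(t)$ to $1$ leaves $P_i(t+1)$ unchanged and makes $P_{i-1}(t+1)=P_{i-1}(t)$. This gives (4). ∎

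### B. Path Lemmas

Fix a block of size $r$, and put $\gamma=\frac12\big((1-\bar p)a/b-\bar p\big)>0$.

Let $L(t)$ be the largest $n\ge0$ with the following property: some path in the block, starting at any index $i\ge1$ and ending at $(0,t-n)$, has duration $k\le n$ and score
$$\sigma\ge\gamma n/8-\gamma k.$$
Taking $k=n$ shows that a path from $(r,t)$ of duration $n>L(t)$ has score below $-7\gamma n/8$. In particular, $Z(t)$ is attained by a path of duration at most $L(t)$, and $Z(t)\le L(t)$.

**Lemma B.1.** $\Pr(L(t)\ge n)\le C^re^{-cn}$.

*Proof.* A step from $(i,s)$ to $(i,s-1)$ has a random score $\omega$ with mean at most $-2\gamma$. Choose $\lambda_0>0$ such that $\mathbb Ee^{\lambda_0(\omega+\gamma)}\le\varrho<1$ whenever $p_i\le\bar p$.

Allow all diagonal steps, regardless of $\xi$. A path with a given endpoint is specified by its starting index and, for each index, the time spent there and whether the exit is horizontal or diagonal. Its steps use distinct braking indicators. Therefore
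$$\sum_{\text{paths}}\mathbb Ee^{\lambda_0(\sigma+\gamma k)}\le\sum_{i=1}^r\Big(\frac{1+e^{\lambda_0(1+\gamma)}}{1-\varrho}\Big)^i\le C^r.$$
By Markov's inequality, a given $n$ has the defining property with probability at most $C^re^{-\lambda_0\gamma n/8}$. Summing over this and all larger values proves the claim. ∎

**Lemma B.2.** There is a constant $\lambda_1>0$ such that
$$\mathbb EZ\ge\mu-C\sqrt r,\qquad \mathbb Ee^{\lambda Z}\le e^{\lambda\mu+C\lambda^3r}\quad(0<\lambda\le\lambda_1).$$

*Proof.*

1. *An auxiliary system.* Let $A(s)$ be independent Bernoulli variables with mean $\theta\in(0,\kappa]$, independent of the disturbances. Let integers $X_0\ge\dots\ge X_r$ evolve by $X_0(s+1)=X_0(s)+A(s)$ and
$$X_i(s+1)=\min\{X_i(s)+1-\beta_i(s),\ X_{i-1}(s+1-\xi_i(s))\}.$$
Put $Q=X_0(t)-X_r(t)$ and $M_n=\sum_{l=1}^n(A(t-l)/\kappa-1)$. If the system starts at time $t-T$, every path from $(r,t)$ of duration $n\le T$ gives $X_r(t)\le X_0(t-n)+q$. Equivalently,
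$$Q/\kappa\ge\sigma+M_n.\tag{8}$$
If all $X_i$ are initially equal, following the active terms backward gives a path with equality.

2. *Its stationary law.* Put $o=\theta/(1-\theta)$, $p_i'=p_i/(1-p_i)$ and
$$G_i(z)=\frac{1+\varepsilon_iz}{1-p_i'z}.$$
Since $p_i'o<1$, there is a law $\pi_i$ with generating function $G_i(oz)/G_i(o)$. It satisfies $\pi_i(1)=o(p_i'+\varepsilon_i)\pi_i(0)$ and $\pi_i(n)=op_i'\pi_i(n-1)$ for $n\ge2$.

   Consider the transition from the pair (old gap, advance of $X_{i-1}$) to the pair (new gap, advance of $X_i$). It preserves the sum $n$ of the two entries. It sends $(n,0)$ to $(n-1,1)$ with probability $1-p_i$. The reverse transition has probability $p_i+(1-p_i)\varepsilon_i$ if $n=1$, and $p_i$ if $n\ge2$.

   These probabilities satisfy detailed balance for $\pi_i\otimes\mathrm{Bernoulli}(\theta)$. Applying this for $i=1,\dots,r$ in turn shows that $\bigotimes_i\pi_i$ is stationary for the gaps. For $\theta=\kappa$ we have $o=b/a$, and $\pi_i$ has mean
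$$oG_i'(o)/G_i(o)=\kappa\,h(p_i,\varepsilon_i).$$

3. *The mean.* Take $\theta=\kappa$ and start with zero gaps. That state is accessible from every state and has a self-loop. Hence the law of $Q$ converges to its stationary law as $T\to\infty$. Use equality in (8), and distinguish $n\le L$ from $n>L$:
$$Q/\kappa\le Z+\max_{0\le n\le L}M_n+\sup_{n\ge0}(M_n-7\gamma n/8).$$
The walk $M$ is centered, has bounded steps, and is independent of $L$. By Doob's inequality and Lemma B.1, the middle term has mean at most $C\,\mathbb E\sqrt L\le C\sqrt r$. The last term has bounded mean by Hoeffding's inequality. Fatou's lemma gives $\mu\le\mathbb EZ+C\sqrt r$.

4. *The exponential moment.* Take $\theta=(e^\lambda-1)/(e^{\lambda/\kappa}-1)\le\kappa$, so that $\mathbb Ee^{\lambda M_n}=1$. Start from the stationary law. Apply (8) to a best path of duration at most $T$, which is independent of $A$. Letting $T\to\infty$ gives
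$$\mathbb Ee^{\lambda Z}\le\prod_{i=1}^r\frac{G_i(oe^{\lambda/\kappa})}{G_i(o)}.$$
Here $o=\phi(\lambda)e^{-\lambda/(2\kappa)}$, where
$$\phi(\lambda)=\frac{\sinh(\lambda/2)}{\sinh(\lambda a/(2b))}$$
is even and $\phi(0)=b/a$. The logarithm of the $i$th factor is therefore an odd function of $\lambda$, with derivative $h(p_i,\varepsilon_i)$ at $0$. Its third derivative is bounded near $0$, uniformly for $p_i\le\bar p$ and $\varepsilon_i\in[0,1]$. Taylor's theorem finishes the proof. ∎

### C. Proof of Theorem V.1

Write $\Lambda(t)=P_0(t)-P_N(t)$.

1. *Construction of a path.* Let $\ell=\min\{N,\lceil V^{2/3}\rceil\}$. Split the followers into at most $2N/\ell$ blocks of size at most $\ell$. Let $W=\lceil C_0\ell\rceil$, with $C_0$ large enough that $\mathbb E[L\mathbf 1_{L>W}]\le1$ in each block. Restricting paths to duration at most $W$ then lowers $\mathbb EZ$ by at most $1$.

   Starting from $(N,t)$, follow a best path of duration at most $W$ through the last block. From its endpoint do the same in the next block, and continue to the leader. Break ties by a rule invariant under time shifts.

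   The resulting path $\Gamma_t$ has duration $n\le CN$. Its starting time in each block is independent of that block's indicators. By Lemma B.2, its score satisfies
$$\mathbb E\sigma\ge N\bar h-CN\ell^{-1/2}.$$

2. *Summation along the path.* Take $t$ large enough that all times below are nonnegative. Let $\mathcal T_t$ be the set of $(i,s)$ such that $\Gamma_t$ takes a throttle step from $(i,s+1)$ to $(i,s)$. Lemma A.2 gives
$$\Lambda(t)\ge nV-\sum_{(i,s)\in\mathcal T_t}c_a(v_i(s)).$$
By (1) and (3), $c_a(v_i(s))\le(v_i(s-W)+aW+a+b)/\kappa$. Hence
$$\Lambda(t)\ge V\sigma-CN\ell-\frac1\kappa\sum_{(i,s)\in\mathcal T_t}\big(v_i(s-W)-V\big).\tag{9}$$

3. *Independence.* To decide whether $(i,s)\in\mathcal T_t$, we need only construct the pieces of $\Gamma_t$ that start after time $s$. These use indicators of steps $s-W$ and later. The speed $v_i(s-W)$ depends only on earlier steps and the seed, so it is independent of that event.

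   The probability of the event has the form $\rho(i,t-s)$, with $\rho\ge0$ finitely supported. The sum in (9) thus has mean
$$\sum_{i,l}\rho(i,l)\big(\mathbb Ev_i(t-l-W)-V\big).$$
No agent passes the leader, so $\sum_{t\le T}v_i(t)\le VT+O(1)$. The upper time average of this mean is therefore at most zero. Consequently,
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Lambda(t)\ge NV\big(\bar h-C\ell^{-1/2}-C\ell/V\big).$$

4. *Return to positions.* By convexity of $w$,
$$D(t)=\Lambda(t)+w(v_N(t))-w(V)\ge\Lambda(t)-\lfloor V/b\rfloor\big(D(t)-D(t-1)\big).$$
We may assume $H<\infty$. Then $\mathbb ED(T)$ is bounded along some sequence $T\to\infty$. Sum the inequality and pass to the limit along that sequence. Since $\ell^{-1/2}+\ell/V\le N^{-1/2}+3V^{-1/3}$, the theorem follows. ∎

### D. Protocol Lemmas

All moves in (6) and (7) are feasible. Indeed, by induction and the monotonicity of stopping points, every term in each minimum is at least the current stopping point. The rules imply (4), so the protocol is safe by Lemma A.2.

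For the rest of this section the leader does not brake. We extend the run to negative times by undisturbed cruising, which is consistent with (6) and (7). Removing disturbances can only decrease $Z$ and $L$, so upper bounds in terms of these variables remain valid.

Each pacer accelerates by at most $\eta$ and advances its stopping point by at most $U$ per step. Its speed stays at most $U$, because passing from a speed $u\le U$ to $u'>U$ would advance the stopping point by $u'+w(u')-w(u)>U$.

**Lemma D.1.** Consider a block of size $r$, with its pacer numbered $0$. Then
$$P_0(t)-P_r(t)\le\min\big\{UL(t),\ \ VZ(t)+C_1L(t)(\eta V+L(t))\big\}.$$

*Proof.*

1. Construct a path from $(r,t)$ as follows. Take a braking step where the agent used its backup plan. Otherwise, if the second term of (6) attains the minimum, take a horizontal step when $\xi=0$ and a diagonal step when $\xi=1$. In the remaining case take a throttle step. At times $s\le0$ all steps are horizontal, so the path ends at some $(0,t-n)$. Let $y=v_0(t-n)\le U$.

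2. Start a test car in the pacer's state at time $t-n$, and run it forward along the path. It accelerates by $a$ at throttle steps and takes the backup action at braking and diagonal steps. We claim that its stopping point $\tilde P$ and speed $\tilde v$ satisfy
$$\tilde P(s)\le P_i(s),\qquad \tilde v(s)\le v_i(s)$$
at each point $(i,s)$ of the path.

   Braking and throttle steps preserve these inequalities, since $c_a$ is nondecreasing. Positions are ordered by Lemma A.1(i), so horizontal steps preserve them by Lemma A.1(ii). For a diagonal step, apply Lemma A.1(ii) with the predecessor's move replaced by its backup action. This proves the claim.

3. Let $\sigma_k$ be the score of the part of the path between times $t-n$ and $t-n+k$. Then
$$\tilde v(t-n+k)\ge y-b\sigma_k,\qquad v_0(t-n+k)\le y+\eta k.$$
Suppose $n>L(t)$. Then $\sigma_k<\gamma n/8-\gamma k$ for $1\le k\le n$. For large $V$ we have $\eta\le b\gamma/2$, so
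$$\tilde v(t-n+k)-v_0(t-n+k)>b\gamma\,(k/2-n/8).$$
The right side is positive at $k=n$ and has a positive sum over $k$. At time $t$ the test car is therefore ahead of the pacer and faster than it. This contradicts $\tilde P(t)\le P_r(t)\le P_0(t)$. Hence $n\le L(t)$.

4. The first bound follows from $P_r(t)\ge P_0(t-n)$. For the second, (3) shows that each of the pacer's $n$ advances is at most $y+C(\eta V+n)$. Each throttle advance of the test car is at least $(y-bn-b)/\kappa$. Thus
$$P_0(t)-P_r(t)\le y\sigma_n+Cn(\eta V+n).$$
Finally, $y\sigma_n\le UZ\le VZ+\eta VL$. ∎

The next lemma bounds the delay of the pacers. We write $\|\cdot\|$ for the $L^2$ norm.

**Lemma D.2.** For a suitable constant $C_2$, the variables
$$Y_j(t)=R_0(t)-R_j(t)-\sum_{l=1}^j(S_l+V)$$
satisfy $\|Y_j(t)\|\le3j$ for all $t$ and $0\le j<J$.

*Proof.*

1. *Bad times are rare.* Let $Z_j,L_j$ belong to block $j$. Call $s$ *bad* if
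$$VZ_j(s)+C_1L_j(s)(\eta V+L_j(s))>S_j.$$
Apply Lemma B.2 with $\lambda=m^{-1/4}$, together with Lemma B.1. Outside an event of probability $2e^{-m^{1/4}}$, we have $Z_j\le\mu_j+C\sqrt m$ and $L_j\le Cm$. Since $\sqrt m\le\eta m$ and $m\le2\eta V$, a large enough $C_2$ gives
$$\Pr(s\text{ is bad})\le2e^{-m^{1/4}}.$$

2. *A pacer on target can stay on target.* Put $F(t)=R_{j-1}(t-1)-S_j$. This is the stopping point of a shifted copy of pacer $j-1$. We have $R_j\le F$, with equality for $t\le0$. In particular, $Y_j(t)\ge Y_{j-1}(t-1)\ge0$.

   If $R_j(t)=F(t)$, Lemma A.1 shows that pacer $j$ is at least as fast as the copy. Since $\min\{U,c_\eta\}$ is nondecreasing, the first term of (7) is then at least $F(t+1)$. Only the third term can make the pacer fall behind $F$.

3. *Recovery.* Suppose $R_j(t)<F(t)$, and let $s<t$ be the last step at which the third term of (7) attained the minimum. By step 2, this step exists and $R_j<F$ throughout $[s+1,t]$. By Lemma D.1, $s$ is bad and
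$$R_j(s+1)\ge F(s+1)-UL_j(s).$$
At steps $s+1,\dots,t-1$ the first term is active. This advance is at least $u_j$, so the pacer's speed does not decrease. Each advance smaller than $U$ raises the speed by $\eta$, so there are at most $U/\eta$ such advances. It follows that
$$Y_j(t)\le Y_{j-1}(s)+UL_j(s)+U^2/\eta-\eta V(t-s-1).\tag{10}$$

4. *Summation.* Either $Y_j(t)=Y_{j-1}(t-1)$, or (10) holds for some bad $s<t$. The process $Y_{j-1}$ depends only on earlier blocks, so it is independent of the indicators of block $j$. By Cauchy–Schwarz and Lemma B.1,
$$\mathbb E\Big[\mathbf 1_{s\text{ bad}}\,e^{(UL_j(s)+U^2/\eta)/V^3}\Big]\le Ce^{-m^{1/4}/2}.$$
Put $K_j=\sup_t\mathbb Ee^{Y_j(t)/V^3}$, so $K_0=1$. Summing over $s$ gives, for large $V$,
$$K_j\le K_{j-1}\Big(1+Ce^{-m^{1/4}/2}(1+V^2/\eta)\Big)\le K_{j-1}(1+V^{-6}).$$

5. Thus $K_j\le e^k$ with $k=jV^{-6}$. Use $z^2/2\le e^z-1$ for $z\ge0$. If $k\le1$, this gives $\|Y_j\|\le2V^3\sqrt k=2\sqrt j$. If $k>1$, applying it to $(Y_j/V^3-k)_+$ gives $\|Y_j\|\le V^3(k+\sqrt2)\le3j$. ∎

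### E. Proof of Theorem V.2 and Corollary V.3

Safety was shown in Appendix D. Put $\Lambda=P_0-P_N$ and $\Lambda^*=NV\bar h$.

1. *Stopping points.* We have
$$\Lambda(t)=\sum_{j<J}(S_j+V)+Y_{J-1}(t)+\big(R_{J-1}(t)-P_N(t)\big).$$
Let $r$ be the size of the last block. Lemma B.2 with $\lambda=\lambda_1/\sqrt r$ gives $\|(Z_J-\mu_J)_+\|\le C\sqrt r$. Lemma B.1 gives $\|L_J(\eta V+L_J)\|\le C\eta rV$. By Lemmas D.1 and D.2, the variable $f(t)=(\Lambda(t)-\Lambda^*)_+$ therefore satisfies
$$\|f(t)\|\le\Phi:=CNV(N^{-1/2}+\eta).$$

2. *Positions.* Put $d(t)=(D(t)-\Lambda^*)_+$ and $z(t)=v_N(t)-V$. Then
$$D(t-1)=D(t)+z(t),\qquad D(t)-\Lambda(t)=w(V+z(t))-w(V).$$
Convexity of $u\mapsto(u-\Lambda^*)_+^2$ gives $d(t-1)^2\ge d(t)^2+2d(t)z(t)$. Hence
$$\sum_{t=1}^Td(t)z(t)\le d(0)^2/2.\tag{11}$$

   Suppose $z<0$ and $d>0$. Then $|z|\le V$, and convexity of $w$ gives $f\ge d+|z|w(V)/V$. For large $V$ we have $w(V)\ge V^2/(3b)$, so
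$$d|z|\le\min\{Vf,\ 3bf^2/V\}.$$
With $\zeta=\min\{V,\Phi/V\}$, this yields $\mathbb E[d\,(-z)_+]\le C\Phi\zeta$. By (11), the upper time average of $\mathbb E[d\,z_+]$ is also at most $C\Phi\zeta$.

3. Distinguishing $z\le\zeta$ from $z>\zeta$ gives
$$d\le f+2V\zeta/b+d\,z_+/\zeta.$$
The upper time average of $\mathbb Ed$ is thus at most $C\Phi$. Since $D\le\Lambda^*+d$, Theorem V.2 follows.

4. *Bursts.* The proof used only independence between blocks, Lemma B.1 and the exponential bound in Lemma B.2. The proof of Lemma B.1 did not use the law of $\xi$.

   For the exponential bound, fix all indicators except those of $\xi_i$. A path takes at most one diagonal step out of index $i$. Hence the event $\{Z\le u\}$ is either empty or is the event that $\xi_i$ vanishes on a certain set of times. Under the hypothesis of the corollary, this event is at least as likely as with independent indicators. Replacing the processes $\xi_i$ one at a time shows that $Z$ is stochastically no larger than in the independent case. ∎

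### F. Proof of Theorem V.4

Put $\zeta=(N/(\delta V))^{1/4}\ge V^{-1/4}$. We may assume that $H\le1$ and that $\zeta$ is below a small constant. In particular, $V$ and $\zeta V$ are large.

Fix $i$, and write $y=v_{i-1}$, $g=x_{i-1}-x_i$ and $u=\lfloor(1-\zeta)V/b\rfloor$. Let $n=\lceil C_3V/\delta\rceil$ for a large constant $C_3$. Call $t\ge n$ *regular* if $y\ge(1-\zeta)V$ on $[t-n,t]$ and $y(t-n)\le2V$.

1. *Small gaps cannot close.* For integer $y$ we have $w(y+1)-w(y)=\lfloor y/b\rfloor$. Since stopping points are ordered, $g(s)<\lfloor y(s)/b\rfloor$ implies $v_i(s)\le y(s)$, and hence $g(s-1)\le g(s)$. So if $t$ is regular and $g(t)<u$, then $g$ is nondecreasing and below $u$ throughout $[t-n,t]$.

2. *Disturbances open them.* In this situation, consider $s\in[t-n,t-1]$ with $\beta_i(s)=1$ or $\xi_i(s)=1$. Then $v_i(s+1)\le y(s)-b$. For braking, this follows from $v_i(s)\le y(s)$. For a missed turn, (2) and (4) give
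$$w(v_i(s+1)+b)\le g(s)+w(y(s))<w(y(s)+1).$$
Call $s$ *active* if $y(s+1)>y(s)-b$. A disturbance of agent $i$ at an active step increases $g$ by at least $1$.

3. A regular window contains at least $(bn-2V)/(a+b)\ge\lceil2V/\delta\rceil$ active steps. Given the past and the predecessor's move, agent $i$ is disturbed with probability at least $\delta$. The Chernoff bound, applied to the first $\lceil2V/\delta\rceil$ active steps, and $u\le V$ give
$$\Pr(t\text{ is regular and }g(t)<u)\le e^{-V/4}.$$

4. *Most times are regular.* If $y(t-n)>2V$, then $D(t-n)\ge w(2V)-w(V)\ge cV^2$.

   Suppose instead that $y(s)<(1-\zeta)V$ for some $s\in[t-n,t]$, and put $l=\lfloor\zeta V/(4a)\rfloor$. Then $y\le(1-\zeta/2)V$ on $[s,s+2l]$, so $D\ge l\zeta V/2$ on $[s+l,s+2l]$. Consequently,
$$\sum_{s'=t-n}^{t+2l}D(s')\ge c\,\zeta^3V^3.$$
By Markov's inequality and $H\le1$, the upper time average of $\Pr(t\text{ is not regular})$ is at most $CN/(\delta\zeta^3V)=C\zeta$.

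5. The lower time average of $\mathbb Eg$ is therefore at least $u(1-C\zeta)$. Summing over $i$ and dividing by $NV$ gives $H\ge1/b-C\zeta$. ∎
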